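\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Gap}{Gap}

\begin{document}

\noindent{\it UDC 519.85}

\begin{center}
{\large\bf A short proof of the unified convergence theorem\\ for stochastic extragradient methods}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Beznosikov, Gasnikov, Zainullina, Maslovskii and Pasechnyuk proved a single convergence theorem for extragradient methods with variance reduction, sampling, quantization and coordinate steps, for monotone and strongly monotone variational inequalities. We give a short self-contained proof of both of its parts. The long step of the original argument is the bound on the expected gap, where each source of randomness is treated separately. We average over all of them at once and use a single martingale, that of the iterates. Its variance is cancelled by a term already present in the one-step inequality. The proof gives smaller constants, allows larger steps and shows that one of the three moment assumptions is unnecessary.

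\medskip
\noindent\textbf{Keywords}: extragradient method, stochastic variational inequalities, gap function, variance reduction.
\end{abstract}

\section{Introduction}

Let $\mathcal Z\subseteq\R^d$ be a nonempty closed convex set, let $F:\R^d\to\R^d$, and let $h:\R^d\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. We study the variational inequality (VI)
\begin{equation}\label{VI}
\text{find } z^*\in\mathcal Z \text{ such that }\quad \langle F(z^*),z-z^*\rangle+h(z)-h(z^*)\ge0\quad\text{for all } z\in\mathcal Z .
\end{equation}
The choice $F=\nabla f$ gives the optimality condition for minimization, and $F=(\nabla_xf,-\nabla_yf)$ gives the one for a saddle point. We take $\dom h\subseteq\mathcal Z$. Adding the indicator of $\mathcal Z$ to $h$ achieves this, and changes neither \eqref{VI} nor any proximal step that lands in $\mathcal Z$.

In large problems $F$ is replaced by a cheap random estimate, built from one summand, one coordinate or a compressed vector. Theorem 1 of \cite{BGZMP} covers these choices through a parametric assumption on the estimates. The purpose of this paper is to simplify its proof.

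\subsection{The extragradient method}

The theorem concerns the version of Korpelevich's method \cite{Kor} introduced by Alacaoglu and Malitsky \cite{AM}. Fix a step $\gamma>0$, a weight $\tau\in[0,1)$ and a point $z^0=w^0$, and put $p=1-\tau$. Given random estimates $g^k$ and $g^{k+1/2}$, one iteration is
\begin{equation}\label{method}
\begin{aligned}
\bar z^k&=\tau z^k+p\,w^k,\\
z^{k+1/2}&=\prox_{\gamma h}(\bar z^k-\gamma g^k),\\
z^{k+1}&=\prox_{\gamma h}(\bar z^k-\gamma g^{k+1/2}),
\end{aligned}
\qquad
w^{k+1}=\begin{cases}z^{k+1}&\text{with probability }p,\\ w^k&\text{with probability }\tau.\end{cases}
\end{equation}
Here $\prox_{\gamma h}(z)$ is the minimizer of $\gamma h+\frac12\|\cdot-z\|^2$. The coin that selects $w^{k+1}$ is independent of everything generated before it.

\subsection{From one step to a convergence rate}

We recall the earlier arguments and indicate what we take from them.

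$\bullet$ \textbf{One-step inequalities.} Adding the optimality conditions of the two proximal steps is classical \cite{Nem}. The potential $\tau\|z^k-u\|^2+\|w^k-u\|^2$ and its decrease at $u=z^*$ are from \cite[Lemma 2.2]{AM}. A conditional form at an arbitrary point $u$ appears in \cite[Lemma 2.4]{DESSS}. Our Lemma~\ref{step} is an inequality of this known type, and we prove it in full. Tracking the noise by a sequence $\sigma_k$ inside the Lyapunov function follows \cite{GHR,BGZMP}.

$\bullet$ \textbf{Linear rates.} In \cite{BGZMP} the strong convexity of $h$ is carried through both proximal steps. We use it only through quadratic growth around the solution, which is also an ingredient of \cite[Theorem 2]{MKSRM}. For finite sums with $h=0$, a recent self-contained proof of a linear rate is \cite[Lemma 24]{PTJ}.

$\bullet$ \textbf{The expected gap.} The gap is a maximum over $u$, so bounds in expectation for each fixed $u$ do not control it. The usual remedy is the auxiliary sequence of \cite{NJLS,JNT}. The closest arguments to ours are those of \cite{BGZMP} and, for variance reduction, \cite[Theorem 2.5]{AM}. Both keep the one-step inequality pathwise and isolate two errors, one from the estimate and one from the coin. They apply the remedy to each error, and then bound the resulting variances by a second Lyapunov argument at $z^*$. Centered increments of the iterates are used for a primal-dual coordinate method in \cite[Section 4.3]{AFC}, again starting from a pathwise inequality. Replacing the auxiliary sequence by Young's inequality and the orthogonality of martingale differences is standard; see, for example, \cite{BGBL}.

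\subsection{Our contribution}

$\bullet$ \textbf{One inequality and one martingale.} We take the conditional expectation first, for all $u$ simultaneously. The two error terms then never appear. The only obstacle to telescoping is the difference between the next iterate and its conditional mean, and the variance of that difference is absorbed by the same inequality. We need no auxiliary sequence, no bound on $g^{k+1/2}-F(z^{k+1/2})$ and no second Lyapunov argument. We have not seen this route in earlier analyses of \eqref{method}.

$\bullet$ \textbf{A stronger statement.} The parameters $E$ and $D_3$ of \cite{BGZMP} disappear, along with the assumption that defines them. The range of steps and the constants improve, and the gap bound does not use a solution of \eqref{VI}.

\section{Results}

Throughout, $\|\cdot\|$ is the Euclidean norm. A function $\varphi$ is $m$-strongly convex, $m\ge0$, if $\varphi-\frac m2\|\cdot\|^2$ is convex. If $a$ minimizes such a proper function, then
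\begin{equation}\label{growth}
\varphi(a)+\tfrac m2\|v-a\|^2\le\varphi(v)\quad\text{for all }v .
\end{equation}
Indeed, $\varphi(a)\le\varphi(a+t(v-a))\le(1-t)\varphi(a)+t\varphi(v)-\frac m2t(1-t)\|v-a\|^2$ for $t\in(0,1)$. Rearrange, divide by $t$ and let $t\downarrow0$.

\subsection{Basic assumptions}

\begin{assumption}\label{as1}
One of the following holds.

\textbf{(SM)} For some $\mu_F,\mu_h\ge0$ with $\mu:=\mu_F+\mu_h>0$, the function $h$ is $\mu_h$-strongly convex and $\langle F(u)-F(v),u-v\rangle\ge\mu_F\|u-v\|^2$ on $\mathcal Z$. The point $z^*$ solves \eqref{VI}.

\textbf{(M)} $\langle F(u)-F(v),u-v\rangle\ge0$ on $\mathcal Z$.
\end{assumption}

We write $\E_k=\E[\,\cdot\mid\mathcal F_k]$. In case (SM), $\mathcal F_k$ is generated by $z^{k+1/2}$ alone. In case (M), it is generated by the iterates $z^j,w^j,z^{j+1/2}$ with $j\le k$. As in \cite{BGZMP}, the second moments of the iterates and of $\sigma_k$ below are understood to be finite.

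\begin{assumption}\label{as2}
There are constants $A,B,C,D_1,D_2\ge0$ and $\rho\in(0,1]$, and random variables $\sigma_k$, such that for all $k$
\begin{align}
\E_k\, g^{k+1/2}&=F(z^{k+1/2}),\label{a0}\\
\E\|g^{k+1/2}-g^k\|^2&\le A\,\E\|z^{k+1/2}-w^k\|^2+B\,\E\sigma_k^2+D_1,\label{a1}\\
\E\sigma_{k+1}^2&\le(1-\rho)\,\E\sigma_k^2+C\,\E\|z^{k+1/2}-w^k\|^2+D_2.\label{a2}
\end{align}
\end{assumption}

The paper \cite{BGZMP} also requires the following inequality, which we do not assume:
\begin{equation}\label{a3}
\E\|g^{k+1/2}-F(z^{k+1/2})\|^2\le E\cdot\E\|z^{k+1/2}-w^k\|^2+D_3 .
\end{equation}
It prints \eqref{a0} with conditioning on $z^{k+1/2}$ in both cases. Its proof in case (M), however, also conditions on a function of the earlier samples, so unbiasedness given the past is what is meant there. This holds for any unbiased estimate formed from a fresh sample. The Appendix shows that the gap bound is false if one conditions on $z^{k+1/2}$ only.

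\subsection{The unified theorem}

For a constant $T>0$, the criterion in case (SM) is the Lyapunov function\footnote{This is the indexing used in the proof in \cite{BGZMP}. The displayed definition there has $k+1$ in the first two terms.}
\[
V_k=\tau\|z^k-z^*\|^2+\|w^k-z^*\|^2+T\gamma^2\sigma_k^2 .
\]
In case (M) it is the restricted gap \cite{Nes} of the average point. For a compact set $\mathcal C\subseteq\mathcal Z$ that meets $\dom h$, put
\[
\Gap(z)=\sup_{u\in\mathcal C}\big[\langle F(u),z-u\rangle+h(z)-h(u)\big],\qquad
R=\max_{u\in\mathcal C}\|z^0-u\|,\qquad
\hat z^K=\frac1K\sum_{k=0}^{K-1}z^{k+1/2}.
\]

\begin{theorem}\label{main}
Let Assumptions \ref{as1} and \ref{as2} hold, let $\gamma^2(2A+TC)\le p/2$, and put $D=2D_1+TD_2$. Then for every $K\ge1$:
\begin{itemize}
\item in case (SM), if $T\ge4B/\rho$ and $\theta=\min\{\gamma\mu/4,\ p/4,\ \rho/2\}$,
\begin{equation}\label{linear}
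\E V_K\le(1-\theta)^K\,\E V_0+\frac{\gamma^2D}{\theta};
\end{equation}
\item in case (M), if $T\ge2B/\rho$,
\begin{equation}\label{sublinear}
\E\Gap(\hat z^K)\le\frac{10R^2+\gamma^2T\,\E\sigma_0^2}{2\gamma K}+\frac{\gamma D}{2}.
\end{equation}
\end{itemize}
\end{theorem}

This contains \cite[Theorem 1]{BGZMP}, which has the same conditions on $T$. In case (SM) that theorem assumes $\gamma^2(2A+TC)\le p/4$ and $\gamma\mu\le p/4$, and its bound is
\[
(1-\theta_0)^{K-1}V_0+\gamma^2D/\theta_0,\qquad \theta_0=\min\{\gamma\mu/16,\ \rho/2\}.
\]
Under those conditions $\theta\ge\theta_0$, so the bound follows from \eqref{linear}. In case (M) it assumes \eqref{a3} and $\gamma^2(2A+TC+E)\le p/4$, and its bound is
\begin{equation}\label{old}
\frac{8R^2+4\gamma^2T\sigma_0^2}{\gamma K}+\gamma(7D_1+3TD_2+D_3),
\end{equation}
which dominates \eqref{sublinear} term by term. (If $\sigma_0$ is random, both bounds are read in expectation.)

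For the proof, define for $u\in\dom h$
\begin{align*}
\Phi_k(u)&=\tau\|z^k-u\|^2+\|w^k-u\|^2,\\
G_k(u)&=\langle F(z^{k+1/2}),z^{k+1/2}-u\rangle+h(z^{k+1/2})-h(u).
\end{align*}
The movement and the error of iteration $k$ are measured by
\begin{align*}
N_k&=\tau\|z^{k+1/2}-z^k\|^2+p\|z^{k+1/2}-w^k\|^2+\|z^{k+1/2}-z^{k+1}\|^2,\\
r_k&=2\gamma^2\|g^{k+1/2}-g^k\|^2-\tfrac p2\|z^{k+1/2}-w^k\|^2 .
\end{align*}
When $k$ is fixed we abbreviate $x=z^{k+1/2}$ and $y=z^{k+1}$.

\begin{lemma}\label{step}
If \eqref{a0} holds, then almost surely, for all $u\in\dom h$ simultaneously,
\begin{equation}\label{key}
2\gamma G_k(u)\le\E_k\big[\Phi_k(u)-\Phi_{k+1}(u)-\tfrac12N_k+r_k\big].
\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta=g^{k+1/2}-g^k$ and
\[
q(v)=\tau\|z^k-v\|^2+p\|w^k-v\|^2,\qquad \psi(v)=q(v)+2\gamma\big(\langle g^{k+1/2},v\rangle+h(v)\big).
\]
The difference $q(v)-\|v-\bar z^k\|^2$ does not depend on $v$. Hence $y$ minimizes $\psi$, and $x$ minimizes $\psi-2\gamma\langle\Delta,\cdot\rangle$. Both functions are $2$-strongly convex, so \eqref{growth} gives
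\[
\psi(y)+\|y-u\|^2\le\psi(u),\qquad \psi(x)+\|x-y\|^2\le\psi(y)+2\gamma\langle\Delta,x-y\rangle .
\]
Add these and use $2\gamma\langle\Delta,x-y\rangle\le2\gamma^2\|\Delta\|^2+\frac12\|x-y\|^2$:
\begin{align*}
2\gamma\big(\langle g^{k+1/2},x-u\rangle+h(x)-h(u)\big)
&\le q(u)-\|y-u\|^2-q(x)-\tfrac12\|x-y\|^2+2\gamma^2\|\Delta\|^2\\
&\le q(u)-\|y-u\|^2-\tfrac12N_k+r_k .
\end{align*}
Now apply $\E_k$. We compute it from one regular conditional law of the variables of iteration $k$, so the exceptional null set does not depend on $u$. By \eqref{a0} the left side becomes $2\gamma G_k(u)$. For the right side, the definition of $q$ and the rule for $w^{k+1}$ give
\[
\Phi_k(u)=q(u)+\tau\|w^k-u\|^2,\qquad \E_k\Phi_{k+1}(u)=\E_k\big[\|y-u\|^2+\tau\|w^k-u\|^2\big].
\]
Thus $\E_k[q(u)-\|y-u\|^2]=\E_k[\Phi_k(u)-\Phi_{k+1}(u)]$, and \eqref{key} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
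Let $s_k=T\gamma^2\E\sigma_k^2$. Multiply \eqref{a1} by $2\gamma^2$ and \eqref{a2} by $T\gamma^2$, and add. Since $\gamma^2(2A+TC)\le p/2$,
\begin{equation}\label{noise}
\E r_k+s_{k+1}\le(1-\rho+2B/T)\,s_k+\gamma^2D .
\end{equation}

\textbf{Strongly monotone case.} By \eqref{VI}, the point $z^*$ minimizes $\langle F(z^*),\cdot\rangle+h$. Strong monotonicity and \eqref{growth} therefore give
\[
G_k(z^*)\ge\mu_F\|x-z^*\|^2+\langle F(z^*),x-z^*\rangle+h(x)-h(z^*)\ge\tfrac\mu2\|x-z^*\|^2 .
\]
Also $p\,\Phi_k(x)\le N_k$. Using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ and then $4\theta\le\min\{p,\gamma\mu\}$, we get
\[
\theta\,\Phi_k(z^*)\le2\theta\,\Phi_k(x)+4\theta\|x-z^*\|^2\le\tfrac12N_k+2\gamma G_k(z^*).
\]
So the expectation of \eqref{key} at $u=z^*$ yields $\E\Phi_{k+1}(z^*)\le(1-\theta)\E\Phi_k(z^*)+\E r_k$. Add \eqref{noise}, where $1-\rho+2B/T\le1-\rho/2\le1-\theta$. The result is $\E V_{k+1}\le(1-\theta)\E V_k+\gamma^2D$, and iterating it proves \eqref{linear}.

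\medskip
\textbf{Monotone case.} In $\R^{2d}$ put $Z_k=(\sqrt\tau z^k,w^k)$ and $U=(\sqrt\tau u,u)$, so that $\Phi_k(u)=\|Z_k-U\|^2$. Here $Z_k$ is $\mathcal F_k$-measurable, and
\[
\xi_k=Z_{k+1}-\E_kZ_{k+1}
\]
are martingale differences. The conditional mean approximates $Z_{k+1}$ in mean square at least as well as the $\mathcal F_k$-measurable vector $(\sqrt\tau x,w^k)$. Hence
\begin{equation}\label{variance}
\E\|\xi_k\|^2\le\E\big[\tau\|y-x\|^2+p\|y-w^k\|^2\big]
\le\E\big[(\tau+2p)\|y-x\|^2+2p\|x-w^k\|^2\big]\le2\,\E N_k .
\end{equation}
Expanding $\|(Z_{k+1}-Z_0)+(Z_0-U)\|^2$ shows that
\[
\Phi_{k+1}(u)-\E_k\Phi_{k+1}(u)=2\langle\xi_k,Z_0-U\rangle+c_k ,
\]
where $c_k=\|Z_{k+1}-Z_0\|^2-\E_k\|Z_{k+1}-Z_0\|^2$ has mean zero and does not depend on $u$. Substitute this into \eqref{key}, sum over $k<K$ and drop $-\Phi_K(u)$. With $S=\sum_{k<K}\xi_k$,
\[
2\gamma\sum_{k<K}G_k(u)\le\Phi_0(u)+2\langle S,Z_0-U\rangle+\sum_{k<K}\Big(c_k+\E_k\big[r_k-\tfrac12N_k\big]\Big).
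\]
For $u\in\mathcal C\cap\dom h$, the first two terms on the right total at most $5\Phi_0(u)+\frac14\|S\|^2\le10R^2+\frac14\|S\|^2$. By monotonicity of $F$ and convexity of $h$, the left side is at least $2\gamma K[\langle F(u),\hat z^K-u\rangle+h(\hat z^K)-h(u)]$. Take the supremum over $u$ and then the expectation. Martingale differences are orthogonal, so $\E\|S\|^2=\sum_{k<K}\E\|\xi_k\|^2$, and \eqref{variance} gives
\[
2\gamma K\,\E\Gap(\hat z^K)\le10R^2+\sum_{k<K}\E\big[\tfrac14\|\xi_k\|^2-\tfrac12N_k+r_k\big]\le10R^2+\sum_{k<K}\E r_k .
\]
Finally $2B/T\le\rho$, so \eqref{noise} telescopes to $\sum_{k<K}\E r_k\le s_0+K\gamma^2D$. This proves \eqref{sublinear}.
\end{proof}

\subsection{Analysis for particular methods}

To apply the theorem, one no longer has to verify \eqref{a3}. For example, let $g^k=F(w^k)$ and $g^{k+1/2}=F(w^k)+\Delta_k$, where $\Delta_k$ is a freshly sampled unbiased estimate of $v_k=F(z^{k+1/2})-F(w^k)$. In each of the following cases from \cite{AM,BGZMP}, the second moment of $\Delta_k$ gives \eqref{a1} directly.

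$\bullet$ \textbf{Variance reduction.} Let $F$ be the average of $L$-Lipschitz operators $F_m$, and let $\Delta_k=F_m(z^{k+1/2})-F_m(w^k)$ with $m$ uniform. Then $A=L^2$.

$\bullet$ \textbf{Quantization.} Let $F$ be $L$-Lipschitz and $\Delta_k=Q(v_k)$, where $\E Q(v)=v$ and $\E\|Q(v)\|^2\le\omega\|v\|^2$. Then $A=\omega L^2$.

$\bullet$ \textbf{Coordinate steps.} This is the previous case with $Q(v)=d\langle v,e_i\rangle e_i$ and $i$ uniform, so $A=dL^2$.

\smallskip
In all three cases $\sigma_k=0$, $\rho=1$ and $B=C=D_1=D_2=0$. The step $\gamma=\sqrt p/(2\sqrt A)$ is admissible, and Theorem \ref{main} gives, in cases (SM) and (M) respectively,
\[
\E V_K\le\Big(1-\min\Big\{\frac{\mu\sqrt p}{8\sqrt A},\ \frac p4\Big\}\Big)^KV_0,
\qquad
\E\Gap(\hat z^K)\le\frac{10\sqrt A\,R^2}{\sqrt p\,K}.
\]
For variance reduction with the same step, \cite[Theorem 2.5]{AM} has $17.5$ in place of $10$.

\section{Conclusion}

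Both parts of the unified theorem follow from the conditional inequality \eqref{key}. In the strongly monotone case its term $N_k$ bounds the distance from $(z^k,w^k)$ to the intermediate point. In the monotone case the same term bounds the conditional variance of $(z^{k+1},w^{k+1})$, which is enough to take the supremum inside the expectation.

\appendix
\section*{Appendix. Unbiasedness in the monotone case}

This example is not used in the proof. It shows that \eqref{old} can fail if \eqref{a0} is weakened to $\E[g^{k+1/2}\mid z^{k+1/2}]=F(z^{k+1/2})$, even when \eqref{a3} holds.

Let $\mathcal Z=\R^2$, $h=0$ and $F(z)=Jz$, where $J$ is the rotation by $\pi/2$. Take $\tau=0$, $\gamma=1$ and $z^0=z^*=0$. Let $\mathcal C$ be the ball of radius $R=100$ about the origin, so that $\Gap(z)=100\|z\|$. Draw $v\in\{e_1,-e_1\}$ and $b\in\{0,1\}$ once, uniformly and independently, and set
\[
g^k=z^k-(-1)^{bk}v,\qquad g^{k+1/2}=2b\,F(z^{k+1/2}).
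\]
Then $z^{k+1/2}=(-1)^{bk}v$. For each $k$ this point is independent of $b$, so the weakened condition holds. Moreover $z^{k+1}\in\{0,-2Jv\}$, and therefore
\[
\|g^{k+1/2}-g^k\|^2=\|z^{k+1/2}-z^{k+1}\|^2\le5,\qquad \|g^{k+1/2}-F(z^{k+1/2})\|^2=1 .
\]
Thus \eqref{a1}--\eqref{a3} and the step condition of \cite{BGZMP} hold with $A=1/8$, $D_1=5$, $D_3=\rho=T=1$, $\sigma_k=0$ and $B=C=E=D_2=0$. For $K=10^4$ the value of \eqref{old} is $44$. But $\hat z^K=v$ on the event $b=0$, so $\E\Gap(\hat z^K)\ge50$.

\end{document}
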